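# Averaged SGD Converges Faster under Any Concentrating Example Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Meng and De Sa (2022a) showed that if the mean of $m$ consecutive example gradients has squared error $O(m^{-\gamma})$, then SGD finds an $\epsilon$-stationary point within $O(\epsilon^{-2-2/\gamma})$ examples. We lower this exponent for every $\gamma\in[1,2]$ without changing the SGD update. We require that the condition hold at all parameter values and that the Hessians be Hölder continuous, and we return a mean of consecutive iterates. For Lipschitz Hessians the exponent becomes $\max\{3/2+2/\gamma,\ 2+4/(3\gamma)\}$, so $\epsilon^{-4}$ improves to $\epsilon^{-7/2}$ and $\epsilon^{-3}$ to $\epsilon^{-8/3}$. We prove that our rate is tight, up to logarithms, for constant-step SGD at every batch size. For $\gamma\le4/3$ it is optimal among all methods that read the examples in order. Applications include a $\tilde O(t_{\rm mix}\epsilon^{-7/2})$ rate for Markov chain gradient descent and a $\tilde O(\epsilon^{-5/2})$ rate for quasi-Monte-Carlo data augmentation.

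## 1 Introduction

Given examples $x_0,x_1,\dots$, stochastic gradient descent (SGD) with step size $\alpha$ and batch size $b$ seeks a stationary point of $f:\mathbb R^d\to\mathbb R$ through the update

$$w_{t+1}=w_t-\frac{\alpha}{b}\sum_{i=tb}^{tb+b-1}\nabla f(w_t;x_i).\tag{1}$$

We measure the cost of $N$ steps by the number of examples used, $T=bN$. Lu et al. (2022a) bounded this cost using one property of the example order: the mean of $m$ consecutive example gradients should be within $Cm^{-\gamma/2}$ of $\nabla f$. For $L$-smooth losses and initial gap $\Delta$, the leading term of their Theorem 1 is

$$T=O\big(C^{2/\gamma}L\Delta\,\epsilon^{-2-2/\gamma}\big).\tag{2}$$

This is $\epsilon^{-4}$ for Markov chains ($\gamma=1$) and $\epsilon^{-3}$ for shuffling and quasi-Monte-Carlo (QMC) orders ($\gamma=2$).

Their proof makes $\alpha$ so small that the errors average out within $1/(\alpha L)$ steps. We show that much larger steps are safe: *the errors only need to average out before the iterate leaves a region on which the gradient is nearly affine.* With Lipschitz Hessians, that region has radius of order $\sqrt\epsilon$ rather than $\epsilon$. Individual iterates are then noisy, but their means are not. This paper makes three contributions.

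- We prove a convergence theorem for (1) under smoothness of order $p\in[1,2]$. It gives the exponent of (2) at $p=1$ and a strictly smaller one for every $p>1$ and every $\gamma$ (Section 3).
- We derive faster rates for Markov chain gradient descent, shuffling, and QMC data augmentation (Section 4).
- We prove matching lower bounds. They also show that (2) cannot be improved without extra smoothness or, for constant-step SGD, without averaging (Section 5).

## 2 Related Work

**General analyses of example order.** Mohtashami et al. (2022), Koloskova et al. (2024) and Li et al. (2025) developed other order-dependent conditions. Gradient balancing (Lu et al., 2022b) improves on the dataset-size dependence of random reshuffling (Mishchenko et al., 2020). The non-convex bounds in all of these works retain a term of order $\epsilon^{-3}$ or larger. For smooth losses under Markovian sampling, the standard rate is $\tilde O(t_{\rm mix}\epsilon^{-4})$ (Dorfman & Levy, 2022; Even, 2023). Cha et al. (2023) proved lower bounds for permutation orders on convex and Polyak–Łojasiewicz problems, and Liu (2026) analyzed large-step reshuffling on convex problems.

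**Higher-order smoothness.** The closest result to ours is that of Fang et al. (2019), who proved a $\tilde O(\epsilon^{-7/2})$ rate for averaged SGD with independent samples and Lipschitz Hessians. Cutkosky & Mehta (2020) reached this rate using the gradient transport of Arnold et al. (2019), and He (2024) extended their method to higher orders. Arjevani et al. (2020) proved an $\epsilon^{-7/2}$ lower bound for independent stochastic gradients. These upper bounds rely on conditionally unbiased noise, as does the $\epsilon^{-3}$ rate of variance reduction (Fang et al., 2018). Our example sequences may be deterministic and adversarial.

**Borrowed techniques.** Exchanging a mean of gradients for the gradient at a mean underlies the work of Fang et al. and of Arnold et al. Our dyadic decomposition of the error is modeled on Young (1936) integration. The drift caused by products of Hessian and gradient errors appears in Gürbüzbalaban et al. (2021) and Smith et al. (2021). One of our hard instances adapts the chain of Carmon et al. (2020).

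## 3 Iterate Averages and SGD Convergence

Let $f^*=\inf f$ and let $\Delta\ge f(w_0)-f^*$ be positive. We write $\lesssim$ for inequality up to an absolute constant, and $\tilde O$ hides logarithmic factors.

**Assumption 1** (Smoothness of order $p\in[1,2]$). *There are $L,H>0$ such that the following holds for $g=\nabla f$ and for every $g=\nabla f(\cdot\,;x)$. The map $g$ is $L$-Lipschitz, and for each $w$ there is a matrix $M$ with*

$$\|g(u)-g(w)-M(u-w)\|\le H\|u-w\|^p\quad\text{for all }u.$$

The smoothness assumption of Lu et al. is the case $p=1$, $H=L$, $M=0$. Lipschitz Hessians give $p=2$, and Hölder Hessians give the values in between. By Jensen's inequality, a random point $W$ with mean $z$ satisfies

$$\|\mathbb E\nabla f(W)-\nabla f(z)\|\le H\big(\mathbb E\|W-z\|^2\big)^{p/2}.\tag{3}$$

Denote the average gradient error by $E_{\tau,m}(w)=\frac1m\sum_{i=\tau}^{\tau+m-1}\nabla f(w;x_i)-\nabla f(w)$.

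**Assumption 2** (Concentrating order). *There are $\gamma\in[1,2]$, $C>0$ and $\Phi\ge0$ such that, for all $w$, $\tau$ and $m$,*

$$\|E_{\tau,m}(w)\|^2\le m^{-\gamma}\big(C^2+\Phi^2\|\nabla f(w)\|^2\big).$$

This is the condition of Lu et al., imposed at every $w$, whereas they need it only at the current iterate. As in their work, only the examples actually used matter, so $C$ may contain logarithms of $T$.

Our main tool bounds how far perturbed gradient descent travels in $k$ steps. For a sequence $u$, write $\|u\|_2^2=\sum_{0\le t<N}\|u_t\|^2$. Set $w_s=w_0$ for $s<0$, and define

$$\omega(k)=\max_{1\le q\le k}\Big(\sum_{0\le t<N}\|w_t-w_{t-q}\|^2\Big)^{1/2}.$$

**Lemma 1.** *Let $f$ satisfy Assumption 1, let $\alpha L\le1/2$, and let $w_{t+1}=w_t-\alpha(\nabla f(w_t)+\zeta_t+\eta_t)$ for $0\le t<N$. Suppose that for some $S>0$ and integer $k\ge1$, every mean of $m$ consecutive $\zeta_t$ has norm at most $S\min(m,k)^{-\gamma/2}$. Put*

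$$Y=\sqrt{\Delta/\alpha}+S\sqrt{\log(2k)}+\|\eta\|_2+\sqrt N\Big(Sk^{-\gamma/2}+H\big(\alpha Sk^{1-\gamma/2}\big)^p\Big).$$

*Then $\omega(k)\lesssim\alpha kY$, and $f(w_t)-f^*\lesssim\alpha Y^2$ for all $t<N$.*

The key feature is that $\alpha kL$ may be arbitrarily large. We apply the lemma at every dyadic $k$ up to a window length $K$. The output is the mean

$$\bar w_t=\frac1K\sum_{s=t-K}^{t-1}w_s,\qquad t\text{ uniform in }\{K,\dots,N-1\}.$$

We say that *averaged SGD reaches accuracy $\epsilon$* if $\mathbb E_t\|\nabla f(\bar w_t)\|\le\epsilon$. The mean is never fed back into (1).

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\Phi=0$. Fix a batch size $b$, put $\sigma=Cb^{-\gamma/2}$ and $\theta=\gamma(1-\frac1{2p})$, and let $0<\epsilon\le\sigma$. With the constant step size and window chosen in Appendices A.2 and A.3, averaged SGD reaches accuracy $\epsilon$ using*

$$T=\tilde O\left(\frac{b(L\Delta+\sigma^2)}{\epsilon^2}+\frac{H^{1/p}C^{2/\gamma}\Delta}{\epsilon^{1+1/p+2/\gamma}}+\frac{H^{1/p}C^{2-1/p}\Delta}{b^{\theta-1}\,\epsilon^3}\right)\tag{4}$$

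*examples. If $\Phi>0$, the same bound holds for all sufficiently small $\epsilon$, up to a factor that depends on the problem parameters but not on $b$ or $\epsilon$.*

Take $b=1$ when $\theta\le1$ and $b=\lceil\epsilon^{-1/\theta}\rceil$ otherwise. The exponent of $1/\epsilon$ is then

$$\max\Big\{1+\frac1p+\frac2\gamma,\ \ 2+\frac1\theta\Big\}.$$

It equals $2+2/\gamma$ at $p=1$ and is strictly smaller for $p>1$. For Lipschitz Hessians the exponents are as follows.

| $\gamma$ | Lu et al. (2022a) | Theorem 1, $b=1$ | Theorem 1, best $b$ |
|---|---|---|---|
| $1$ | $4$ | $7/2$ | $7/2$ |
| $4/3$ | $7/2$ | $3$ | $3$ |
| $2$ | $3$ | $3$ | $8/3$ |

The last term of (4) comes from the dependence of the errors on $w$. It shrinks when the order also averages the example Hessians well.

**Proposition 1.** *In Theorem 1 with $\Phi=0$, suppose also that every $E_{\tau,m}$ is $\Lambda m^{-\gamma/2}$-Lipschitz. Then the last term of (4) can be replaced by $C\Lambda\Delta\,b^{1-\gamma}\epsilon^{-3}$.*

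## 4 Faster Rates for Existing Scan Orders

In this section Assumption 1 holds with $p=2$, and $\|\nabla f(w;x)-\nabla f(w)\|\le A$ for all $w$ and $x$. We treat $A,L,H,\Delta$ as constants and take $\epsilon$ small. The failure probability $\delta$ enters only through logarithms. Our comparisons concern SGD; methods that evaluate an example at several points can be faster for particular orders.

**Markov chain gradient descent.** Here the examples form a Markov chain with mixing time $t_{\rm mix}$, and $f$ is the expected loss under its stationary law.

**Proposition 2.** *With probability at least $1-\delta$, averaged SGD with $b=1$ reaches accuracy $\epsilon$ using $\tilde O(t_{\rm mix}\,\epsilon^{-7/2})$ examples.*

This bound is independent of the dimension and improves the rate $\tilde O(t_{\rm mix}\epsilon^{-4})$.

**Shuffle once and random reshuffling.** Let $f$ be the mean of $n$ losses. As in Proposition 2 of Lu et al., suppose that the iterates remain in a fixed ball.

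**Proposition 3.** *Under either order, with probability at least $1-\delta$, averaged SGD with a suitable batch size reaches accuracy $\epsilon$ using $\tilde O(\sqrt{nd}\,\epsilon^{-5/2})$ examples.*

Their shuffle-once rate is $\tilde O(\sqrt{nd}\,\epsilon^{-3})$. Ours also beats their reshuffling rate $\tilde O(\sqrt n\,\epsilon^{-3})$ when $\epsilon\ll1/d$, and the full-batch cost $O(n\epsilon^{-2})$ when $\epsilon\gg d/n$.

**QMC data augmentation.** Now $f$ averages over $n$ base examples and over a transformation parameter in $[0,1]^s$, with $s$ fixed. Each epoch is a permutation of the base examples. Following Lu et al., example $i$ in epoch $k$ is transformed using point $k+i$ of a sequence whose first $m$ points have star discrepancy $\tilde O(1/m)$.

**Proposition 4.** *Suppose that the first derivatives in $w$ of the augmented losses, along unit directions, have uniformly bounded Hardy–Krause variation in the transformation parameter. Then averaged SGD with a suitable batch size reaches accuracy $\epsilon$ using $\tilde O(n\epsilon^{-8/3})$ examples. If the second derivatives also have this property, $\tilde O(n\epsilon^{-5/2})$ examples suffice.*

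The corresponding rate of Lu et al. is $\tilde O(n\epsilon^{-3})$.

## 5 Matching Lower Bounds

A *streaming method* reads the examples in order. It evaluates each example's gradient at up to $Q$ adaptively chosen points before moving on, where $Q$ is any number independent of the dimension. It may be randomized and may output any point.

**Theorem 2.** *Fix $p,\gamma\in[1,2]$ and $L,H,C,\Delta>0$. There is $c>0$ such that, for all sufficiently small $\epsilon$, the following hold. Each hard instance has initial gap at most $\Delta$ and satisfies Assumptions 1 and 2 with $\Phi=0$.*

*(a) Every streaming method that uses at most $c\,\epsilon^{-1-1/p-2/\gamma}$ examples has, on some instance, an output with expected gradient norm above $\epsilon$.*

*(b) For every $\alpha$ and $b$, there is an instance on which every mean of consecutive iterates of (1) has gradient norm above $\epsilon$ during the first $c\,(b\epsilon^{-2}+b^{1-\theta}\epsilon^{-3})$ examples.*

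*(c) For every $\alpha$ and $b$, there is a quadratic instance on which every iterate of (1) has gradient norm above $\epsilon$ during the first $c\,\epsilon^{-2-2/\gamma}$ examples.*

Parts (a) and (b) match all three terms of (4) in both $b$ and $\epsilon$. When $\theta\le1$, averaged SGD is therefore optimal among streaming methods, up to logarithms. When $\theta>1$, minibatching lowers the total number of examples by a power of $1/\epsilon$.

At $p=1$, part (a) shows that no streaming method improves the exponent in (2) under its original hypotheses. Part (c) shows that extra smoothness does not help the best individual iterate of constant-step SGD.

## 6 Conclusion

We determined, up to logarithms, how the cost of averaged constant-step SGD depends on the accuracy and the batch size under any uniformly concentrating example order. Any Hölder continuity of the Hessians yields a better exponent than (2). We have not determined whether Assumption 2 at the iterates alone suffices for these rates, or what varying step sizes can achieve when $\theta>1$.

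## A Appendix

### A.1 Proof for Lemma 1

We follow a moving average of the iterates whose memory shortens wherever the trajectory moves quickly. It is used only in the analysis, so its memory may depend on the whole trajectory.

**Step 1: the moving average.** Let $h_0,\dots,h_{N-1}\in[1,k]$ satisfy $h_0=h_{N-1}=1$ and $|h_t-h_{t-1}|\le1/8$. Define a linear operator $P$ by

$$(Pu)_0=u_0,\qquad h_t(Pu)_t=(h_t-1)(Pu)_{t-1}+u_t.$$

Summing over $t$ shows that, for nonnegative sequences with $U_0\le q_0$,

$$h_tU_t\le(h_{t-1}-\tfrac12)U_{t-1}+q_t\ \ (t\ge1)\quad\Longrightarrow\quad\sum_tU_t\le2\sum_tq_t.\tag{5}$$

By convexity, (5) applies to $U_t=\|(Pu)_t\|^2$ and $q_t=\|u_t\|^2$. Hence $\|Pu\|_2\le\sqrt2\|u\|_2$.

The vector $(Pu)_t$ is a convex combination of $u_0,\dots,u_t$. The weight of $u_{s-1}$ is $(h_s-1)/h_{s-1}\le1$ times that of $u_s$, and the weight of $u_t$ is $1/h_t$. So $(Pu)_t$ is a mixture of the means of the last $m$ terms, with probabilities $\pi_m$ satisfying $\sum_m\pi_m/m=1/h_t$. Since $\gamma\le2$, Jensen's inequality gives

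$$\|(P\zeta)_t\|\le S\sum_m\pi_m\Big(\frac1m+\frac1k\Big)^{\gamma/2}\le2Sh_t^{-\gamma/2}.\tag{6}$$

Let $z=Pw$, $v_0=0$ and $v_t=z_t-z_{t-1}$. Then

$$w_t=z_t+(h_t-1)v_t,\qquad w_{t+1}=z_t+h_{t+1}v_{t+1}.\tag{7}$$

Let $V_t$ be the mean squared distance of $w_0,\dots,w_t$ from $z_t$ under the weights defining $z_t$. It satisfies $V_0=0$ and

$$V_t=(1-1/h_t)V_{t-1}+(h_t-1)\|v_t\|^2.\tag{8}$$

From now on put $U_t=V_t/h_t^2$. We have

$$(h_t-1)(h_{t-1}/h_t)^2\le h_t-1+\tfrac{17}{64}\le h_{t-1}-\tfrac12.$$

Dividing (8) by $h_t$ and applying (5) therefore gives $\sum_tU_t\le2\|v\|_2^2$.

**Step 2: choosing the memory.** Let $R=c'\alpha Sk^{1-\gamma/2}$, where $c'$ is a large absolute constant. Fix $a_0=a_{N-1}=1$. For $a_1,\dots,a_{N-2}\in[1,k]$, set

$$h_t=\min_s\big(a_s+|t-s|/8\big).$$

This sequence meets the conditions of Step 1, and each $V_t$ is continuous in $a$. Consider the map that replaces each interior $a_t$ by the projection of $a_t+1-V_t/R^2$ onto $[1,k]$. By Brouwer's theorem it has a fixed point, which we use from here on.

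If $V_t>R^2$ at an interior $t$, then $a_t=1$, so $h_t=1$ and $V_t=0$, a contradiction. If $V_t<R^2$ at an interior $t$, then $a_t=k$. Thus

$$V_t\le R^2\text{ for all }t,\qquad V_s=R^2\text{ for every interior }s\text{ with }a_s<k.\tag{9}$$

**Step 3: short memory forces movement.** We claim that

$$\sum_th_t^{-\gamma}\lesssim Nk^{-\gamma}+\log(2k)+k^{2-\gamma}\|v\|_2^2/R^2.\tag{10}$$

Times with $h_t=k$ contribute at most the first term. For any other $t$, let $s$ attain the minimum defining $h_t$. Times for which $s$ is an endpoint contribute $O(\log 2k)$, by a harmonic sum and $\gamma\ge1$.

For the remaining times, $V_s=R^2$, $h_s\le h_t$ and $|t-s|\le8h_t$. Let $I$ be the set of integers in $[s,s+(h_s-1)/2]$. It has at least $h_s/3$ elements. It lies in $[0,N-1]$ because $h_s\le1+(N-1-s)/8$.

For $u\in I$ we have $|h_u-h_s|\le h_s/16$, so (8) gives

$$V_u\ge R^2\Big(1-\sum_{s<u'\le u}\frac1{h_{u'}}\Big)\ge\frac7{15}R^2.$$

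It follows that $\sum_{u\in I}\sqrt{U_u}\ge R/5$. Some interval of at most $10h_t$ integers contains both $t$ and $I$. Hence the uncentered maximal function of $\sqrt U$, extended by zero, is at least $R/(50h_t)$ at $t$.

The Hardy–Littlewood maximal operator is bounded on $\ell^2(\mathbb Z)$. The sum of $h_t^{-2}$ over these times is therefore $\lesssim\sum_tU_t/R^2\lesssim\|v\|_2^2/R^2$. Since $h_t^{-\gamma}\le k^{2-\gamma}h_t^{-2}$, this proves (10).

**Step 4: descent.** For $t\le N-2$ let $r_t=(h_{t+1}-h_t)v_{t+1}$. By (7),

$$h_tv_{t+1}-(h_t-1)v_t=w_{t+1}-w_t-r_t.$$

So $(v_{t+1})_t$ is the image under $P$ of the right side. This gives $v_{t+1}=-\alpha\nabla f(z_t)-\rho_t$, where

$$\rho_t=\alpha\big[(P\nabla f(w))_t-\nabla f(z_t)\big]+\alpha(P\zeta)_t+\alpha(P\eta)_t+(Pr)_t.$$

By (3) and (9), the bracket has norm at most $HR^p$. By (6) and (10),

$$\alpha\|P\zeta\|_2\lesssim\alpha S\big(\sqrt Nk^{-\gamma/2}+\sqrt{\log 2k}\big)+\|v\|_2/c'.$$

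Also $\|P\eta\|_2\le\sqrt2\|\eta\|_2$ and $\|Pr\|_2\le\frac{\sqrt2}8\|v\|_2$. For large $c'$ we obtain $\|\rho\|_2\le\frac14\|v\|_2+O(\alpha Y)$.

Smoothness and $\alpha L\le1/2$ yield

$$\alpha\big(f(z_{t+1})-f(z_t)\big)\le-\tfrac34\|v_{t+1}\|^2-\langle\rho_t,v_{t+1}\rangle\le-\tfrac12\|v_{t+1}\|^2+\|\rho_t\|^2.$$

Sum over $t$, using $z_0=w_0$ and $z_{N-1}=w_{N-1}$:

$$\alpha\big(f(w_{N-1})-f^*\big)+\tfrac12\|v\|_2^2\le\alpha\Delta+\tfrac18\|v\|_2^2+O(\alpha^2Y^2).$$

Thus $\|v\|_2\lesssim\alpha Y$ and $f(w_{N-1})-f^*\lesssim\alpha Y^2$. By (7), $\omega(k)\le3k\|v\|_2$. Applying the argument to each prefix of the trajectory, which can only decrease $Y$, bounds every $f(w_t)$. ∎

### A.2 Errors along a moving trajectory

Assumption 2 controls errors at a fixed point, while SGD evaluates them at moving points. The next lemma bridges the two.

**Lemma 2.** *Let $f$ satisfy Assumption 1 and let $w_{t+1}=w_t-\alpha(\nabla f(w_t)+e_t(w_t))$ for vector fields $e_t$. Given $0<\epsilon<\sigma$, let $J\ge0$ be the least integer with $(J+1)\sigma2^{-J\gamma/2}\le\epsilon$, and put $K=2^J$ and $\ell=J+1$. Suppose that:*

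*(i) every mean of $m$ consecutive fields is bounded in norm by $\sigma m^{-\gamma/2}$;*

*(ii) for $j<J$, every mean of $2^j$ consecutive fields is $\lambda_j$-Lipschitz.*

*For a large absolute constant $c_0$, set*

$$D=\sum_{j<J}2^{j(1-\gamma/2)}\lambda_j,\qquad\frac1\alpha=2L+KH^{1/p}\epsilon^{1-1/p}+\frac{c_0\ell\sigma D}{\epsilon}.\tag{11}$$

*Let $N$ be the least multiple of $2K$ with $N\epsilon^2\ge\Delta/\alpha+\ell^3\sigma^2$. Then $\mathbb E_t\|\nabla f(\bar w_t)\|\lesssim\epsilon$, and $f(w_t)-f^*\lesssim\alpha N\epsilon^2$ for all $t<N$.*

*Proof.* **Anchors.** Partition the steps into consecutive *$j$-blocks* of length $2^j$. If $t$ lies in the $j$-block starting at $\tau$, let its anchor $y_t^j$ be the mean of $w_{\tau-2^j+1},\dots,w_\tau$. Then $y_t^0=w_t$, and

$$\|w_t-y^j_t\|^2\le2^{-j}\sum_{0\le q<2^{j+1}}\|w_t-w_{t-q}\|^2.$$

Hence $\|w-y^j\|_2\le\sqrt2\,\omega(2^{j+1})$. Since $\omega(2k)\le2\omega(k)$, we get $\|y^j-y^{j+1}\|_2\le9\omega(2^j)$.

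**Decomposition.** Let $\xi^j_t=e_t(y_t^j)-e_t(y_t^{j+1})$, and let $\eta^j_t$ be the mean of $\xi^j$ over the $j$-block containing $t$. Both anchors are constant on that block, so (ii) gives $\|\eta^j\|_2\le9\lambda_j\omega(2^j)$. For each $i\le J$, write $e_t(w_t)=\zeta_t+\eta_t$ with

$$\zeta_t=e_t(y^i_t)+\sum_{j<i}(\xi^j_t-\eta^j_t),\qquad\eta_t=\sum_{j<i}\eta^j_t.$$

Then $\|\eta\|_2\le B:=9\sum_{j<J}\lambda_j\omega(2^j)$.

The sequence $\xi^j-\eta^j$ sums to zero over a full $j$-block. By (i), its sum over $m'$ consecutive steps inside one block has norm at most $4\sigma(m')^{1-\gamma/2}$. An interval of length $m$ meets at most two blocks partially, so the mean over it has norm at most $8\sigma m^{-\gamma/2}$.

The same splitting bounds the mean of $e_t(y_t^i)$ by $3\sigma\min(m,2^i)^{-\gamma/2}$. Lemma 1 therefore applies with $k=2^i$ and $S=8\ell\sigma$.

**Closing the bounds.** Our parameters satisfy $SK^{-\gamma/2}\le8\epsilon$ and $H(\alpha K\epsilon)^p\le\epsilon$. Together with the choice of $N$, this gives

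$$Y\lesssim B+\sqrt N\big(\epsilon+S2^{-i\gamma/2}\big),\qquad\omega(2^i)\lesssim\alpha2^iY.\tag{12}$$

Minimality of $J$ gives $\ell\sigma2^{-j\gamma/2}>\epsilon$ for $j<J$. Therefore

$$\alpha\sum_{j<J}2^j\lambda_j\le\frac{\alpha\ell\sigma D}{\epsilon}\le\frac1{c_0}.$$

Substituting (12) into the definition of $B$ yields $B\lesssim(B+\sqrt N\epsilon)/c_0$. For large $c_0$, this means $B\le\sqrt N\epsilon$.

Now take $i=J$. We obtain $Y\lesssim\sqrt N\epsilon$, which gives the claimed bound on $f(w_t)$ and also $\omega(K)\lesssim\alpha K\sqrt N\epsilon$.

**The output.** Sum the updates over steps $t-K,\dots,t-1$ and apply (3):

$$\|\nabla f(\bar w_t)\|\le\frac{\|w_t-w_{t-K}\|}{\alpha K}+SK^{-\gamma/2}+\frac1K\sum_{q=1}^K\|\eta_{t-q}\|+H\Big(\frac1K\sum_{q=1}^K\|w_t-w_{t-q}\|^2\Big)^{p/2}.$$

Average over the $N-K\ge N/2$ values of $t$. By Jensen's inequality, the result is $\lesssim\epsilon+H(\alpha K\epsilon)^p\lesssim\epsilon$. ∎

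**Remark.** The proof uses (i) and (ii) only at the anchors $y^j,y^{j+1}$, and only on intervals inside a block on which those anchors are constant. The anchors lie in the convex hull of the iterates and are determined before that block's examples are read.

### A.3 Proofs for Theorem 1 and Proposition 1

Take $e_t=E_{tb,b}$. Dividing $\epsilon$ by an absolute constant turns the conclusion of Lemma 2 into accuracy $\epsilon$ and ensures $\epsilon<\sigma$. Since $K=\tilde O((\sigma/\epsilon)^{2/\gamma})$ and $\gamma\ge1$, the cost is

$$bN=\tilde O\left(\frac{b(L\Delta+\sigma^2)}{\epsilon^2}+\frac{bKH^{1/p}\Delta}{\epsilon^{1+1/p}}+\frac{b\sigma D\Delta}{\epsilon^3}\right),\qquad bK=\tilde O\big((C/\epsilon)^{2/\gamma}\big).\tag{13}$$

**A Landau-type inequality.** Each $E=E_{\tau,m}$ satisfies the expansion in Assumption 1 with constant $2H$. Suppose $\|E\|\le a$ on the ball of radius $s$ around $w$. Evaluating the expansion on the boundary gives $\|M\|\le2a/s+2Hs^{p-1}$. For $u$ in that ball it follows that

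$$\|E(u)-E(w)\|\le\big(2a/s+4Hs^{p-1}\big)\|u-w\|.\tag{14}$$

**The case $\Phi=0$.** Hypothesis (i) holds with $\sigma=Cb^{-\gamma/2}$. Applying (14) at every $w$ with $s=(a/H)^{1/p}$ gives (ii) with

$$\lambda_j=6H^{1/p}\big(\sigma2^{-j\gamma/2}\big)^{1-1/p}.$$

The terms of $D$ are then geometric with ratio $2^{1-\theta}$, so

$$\sigma D\le6\ell H^{1/p}\sigma^{2-1/p}\big(1+K^{1-\theta}\big)\le6\ell H^{1/p}\big(\sigma^{2-1/p}+K\epsilon^{2-1/p}\big).$$

Substitution in (13) proves (4).

For Proposition 1, take $\lambda_j=\Lambda(b2^j)^{-\gamma/2}$ instead. Then $D\le\ell\Lambda b^{-\gamma/2}$ because $\gamma\ge1$, and (13) gives the claim.

**The case $\Phi>0$.** Here $O(\cdot)$ may depend on the problem parameters. Let $c_1$ be an absolute constant such that Lemma 2 gives $f(w_t)-f^*\le c_1\Delta$ whenever $\alpha N\epsilon^2\le2\Delta$. Put

$$G=\sqrt{2c_1L\Delta},\qquad\chi(w)=\frac{G}{\max\{G,\|\nabla f(w)\|\}}.$$

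We first analyze the modified fields $e_t=\chi E_{tb,b}$. They satisfy (i) with $\sigma=(C+\Phi G)b^{-\gamma/2}$.

Apply (14) to $E_{\tau,m}$ with $s=m^{-\gamma/(2p)}\le1$ and

$$a=s^p\big(C+\Phi\|\nabla f(w)\|+\Phi L\big)=O\big(s^p/\chi(w)\big).$$

The pointwise Lipschitz constant of $E_{\tau,m}$ at $w$ is thus $O(s^{p-1}/\chi(w))$. That of $\chi$ is at most $L\chi(w)/G$. By the product rule, $\chi E_{\tau,m}$ is $O(s^{p-1})$-Lipschitz everywhere. So (ii) holds with the previous $\lambda_j$ multiplied by a constant, and the modified iteration obeys (4).

By (11), $\alpha\sigma^2\le\epsilon\sigma/\lambda_0=O(\epsilon)$ and $\alpha K\epsilon^2=O(\epsilon^{1+1/p})$, uniformly in $b$. For small $\epsilon$ it follows that

$$\alpha N\epsilon^2\le\Delta+\alpha\ell^3\sigma^2+2\alpha K\epsilon^2\le2\Delta.$$

Hence $\|\nabla f(w_t)\|^2\le2L(f(w_t)-f^*)\le G^2$, so $\chi(w_t)=1$ for all $t<N$. The modified trajectory is therefore the SGD trajectory. ∎

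### A.4 Proofs for the scan orders

In each case we bound $C$ and $\Lambda$. By the remark after Lemma 2, it suffices to do so at the anchors.

**Proposition 2.** We use Lemma 5 of Lu et al. (2022a). It states that if $\|F\|\le1$ and $F$ has stationary mean zero, then from any initial law, with probability at least $1-\delta$,

$$\Big\|\sum_{i<m}F(x_i)\Big\|\lesssim t_{\rm mix}\sqrt{m\log(2e^2/\delta)}.$$

For $m\ge t_{\rm mix}$, split the sum into $t_{\rm mix}$ progressions of stride $t_{\rm mix}$. Each is a chain with mixing time one, so the whole sum is $\tilde O(\sqrt{mt_{\rm mix}})$. For $m<t_{\rm mix}$ this bound is trivial.

Condition on the examples preceding a block, which fixes its anchors $y,y'$. Apply the bound to the example errors at these anchors, of norm at most $A$. Apply it also to their difference, of norm at most $2L\|y-y'\|$. A union bound over the polynomially many blocks and intervals gives $\gamma=1$, $C=\tilde O(A\sqrt{t_{\rm mix}})$ and $\Lambda=\tilde O(L\sqrt{t_{\rm mix}})$. Proposition 1 with $b=1$ completes the proof. ∎

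**Proposition 3.** Lemma 6 of Lu et al. (2022a) covers $n$ vectors of norm at most one that sum to zero. It implies that any fixed $m$ positions of a uniformly random permutation have a sum of norm at least $a$ with probability at most $2e^2\exp(-a^2/(32m))$.

Apply this to the gradient errors at $w$ and to the Hessian errors at $w$ multiplied by $u$. Let $w$ range over a $1/n$-net of the ball and $u$ over a $1/2$-net of the unit sphere. Both nets have log-cardinality $\tilde O(d)$. Take a union bound over the nets and over all intervals within each permutation used.

Assumption 1 extends the bounds from the net to the ball, and complete epochs cancel. Thus $\gamma=2$ and $C,\Lambda=\tilde O(\sqrt{nd})$ on the ball. Apply Proposition 1 with $b=\lceil\sqrt{nd/\epsilon}\,\rceil$. ∎

**Proposition 4.** Within any interval, each base example receives consecutive QMC points. The Koksma–Hlawka inequality bounds integration error by variation times star discrepancy. Apply it to two prefixes of the sequence, in each unit direction. This shows that replacing augmented gradients by their integrals changes the sum by $\tilde O(1)$ per base example.

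After this replacement, the errors of complete epochs cancel, and the two partial epochs contribute $O(n)$. Thus $\gamma=2$ and $C=\tilde O(n)$. Theorem 1 with $b=\lceil n\epsilon^{-2/3}\rceil$ gives the first claim.

The same argument for Hessians gives $\Lambda=\tilde O(n)$. Proposition 1 with $b=\lceil n\epsilon^{-1/2}\rceil$ gives the second claim. ∎

### A.5 Proof for Theorem 2

In this section, $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p,\gamma,L,H,C,\Delta$.

#### A.5.1 Streaming methods: part (a)

**A chain.** Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let

$$\Theta(a)=\int_{-\infty}^a\Psi(s+3)\Psi(2-s)\,ds.$$

Then $0\le\Theta\le5$, and $\Theta'=1$ on $[-2,1]$. For $w=(w^1,\dots,w^n)\in(\mathbb R^{d'})^n$ and unit vectors $u_1,\dots,u_n$, define

$$a_i=\langle u_i,w^i\rangle-\tfrac12\sqrt{1+\|w^i\|^2},\qquad\phi_i=-\Psi(a_{i-1})\Theta(a_i),\qquad F=\frac{\|w\|^2}{16}+\sum_{i=1}^n\phi_i,$$

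with $a_0=1$. We start at the origin, where $F(0)-\inf F\le5n$.

We claim that $\|\nabla F\|\ge1/8$ whenever some $a_i\le1$. Take the first such $i\ge1$, and write $v=w^i$ and $s=\langle u_i,v\rangle$. The $i$th block of the gradient is

$$\Big(\frac18+\frac{\beta}{2\sqrt{1+\|v\|^2}}\Big)v-\beta u_i\qquad\text{for some }\beta\ge\Theta'(a_i)\ge0.$$

If $\|v-su_i\|\ge1$, the component orthogonal to $u_i$ proves the claim. If $s\le-1$, the component along $u_i$ does.

Otherwise $1\ge a_i\ge s-\frac12\sqrt{2+s^2}$, which forces $s<3$ and $a_i>-2$. Then $\beta\ge1$, and the component along $u_i$ is at most $3/8-\beta/2\le-1/8$.

**The examples.** Use $n$ stages of $k$ examples each. In stage $j$ the loss is $F-\phi_j+\phi_{j-1}$, with $\phi_0=0$. All later losses equal $F$.

The first three derivatives of each $\phi_i$ are bounded by an absolute constant $B$. Terms of the same parity involve disjoint blocks. So $F$ and all example losses have second and third derivatives bounded by an absolute constant.

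Every prefix sum of gradient errors equals $-k$ times a convex combination of two consecutive $\nabla\phi_j$. Hence the mean of $m$ consecutive errors has norm at most

$$2B\min(1,k/m)\le2B(k/m)^{\gamma/2}.$$

**One link per stage.** Draw the $u_i$ independently and uniformly from the unit sphere. Consider an auxiliary run in which stage-$j$ queries are answered by

$$w/8+\sum_{i<j}\nabla\phi_i+\nabla\phi_{j-1}.$$

In this run, stage-$j$ queries are independent of $u_j,\dots,u_n$. An output produced within $nk$ examples is independent of $u_n$.

At a point independent of $u_i$, Markov's inequality for $\langle u_i,w^i\rangle^2$ gives $\mathbb P(a_i\ge0)\le4/d'$. Take $d'\ge16n(nkQ+1)$. With probability at least $3/4$, every stage-$j$ query then has $a_i<0$ for all $i\ge j$, and the output has $a_n<0$.

On this event the auxiliary answers are the true ones, so the two runs coincide. By averaging, some fixed choice of the $u_i$ gives $\mathbb E\|\nabla F(\text{output})\|\ge3/32$.

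**Scaling.** Put $f(w)=16\epsilon rF(w/r)$ with $r=c_2\epsilon^{1/p}$, and scale the examples in the same way. Before scaling, the gradient remainder at distance $s$ is $O(\min(s,s^2))=O(s^p)$. Assumption 1 therefore holds for large $c_2$ and $\epsilon\le1$.

The choices

$$n=\Big\lfloor\frac{\Delta}{80\epsilon r}\Big\rfloor,\qquad k=\Big\lfloor\Big(\frac{C}{32B\epsilon}\Big)^{2/\gamma}\Big\rfloor$$

ensure the gap bound and Assumption 2. Within $nk=\Omega(\epsilon^{-1-1/p-2/\gamma})$ examples, the expected gradient norm of the output is at least $3\epsilon/2$. ∎

#### A.5.2 Constant-step SGD: parts (b) and (c)

**Large steps.** Suppose $\alpha L\ge4$. Use $f=Lw^2/2$ with exact gradients and $w_0=2\epsilon/L$. Then $w_t=(-q)^tw_0$ with $q\ge3$. Every mean of $K$ consecutive iterates has magnitude at least

$$\frac{|(-q)^K-1|}{K(q+1)}\,w_0\ge w_0.$$

Both claims follow, so assume from now on that $\alpha L<4$.

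**A slow instance.** Let $w_0=0$ and $f'(w)=2\epsilon+\mu w$ with $\mu=2\epsilon^2/\Delta$, and use exact gradients. The initial gap is $\Delta$, and

$$f'(w_t)\ge2\epsilon(1-\alpha\mu t)>\epsilon\qquad\text{for }t<\frac{\Delta}{4\alpha\epsilon^2}.$$

The same holds for means of these iterates. SGD therefore needs

$$\Omega\big(b/(\alpha\epsilon^2)\big)\text{ examples.}\tag{15}$$

**Part (b).** Let $\sigma=Cb^{-\gamma/2}$ and let $c_3$ be a large constant. If $\alpha\sigma^{2-1/p}\le c_3\epsilon$, then (15) and $\alpha L<4$ give both terms of the claim.

Otherwise we trap SGD in a cycle on the same objective. Since $\alpha L<4$ and $\sigma\le C$, a large $c_3$ ensures $\sigma\ge20\epsilon$. Put $a=\alpha\sigma/2$, so that $\mu a\le\epsilon$ for small $\epsilon$. Give every example in batch $t$ the gradient $f'(w)+(-1)^te(w)$, where

$$e(w)=-\frac\sigma2-2\epsilon+\frac\sigma4\sin(\nu w),\qquad\nu=\frac1a\arcsin\frac{4(4\epsilon+\mu a)}{\sigma}.$$

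We have

$$\nu\le\frac{63\epsilon}{\alpha\sigma^2}\le\frac{63}{c_3}\,\sigma^{-1/p}.$$

The Lipschitz constant of $e$ is $\sigma\nu/4$, and its order-$p$ remainder constant is at most $\sigma\nu^p$. So Assumption 1 holds for large $c_3$. Also $|e|\le\sigma$, so the mean of $m$ consecutive errors has magnitude at most $\sigma\min(1,b/m)\le Cm^{-\gamma/2}$.

By construction, $f'(0)+e(0)=-\sigma/2$ and $f'(a)-e(a)=\sigma/2$. The iterates thus alternate between $0$ and $a$ forever, and $f'\ge2\epsilon$ on $[0,a]$.

**Part (c).** Put $\varphi=\alpha L/4<1$. If $3\epsilon(6b/\varphi)^{\gamma/2}>C$, then $b/\alpha=\Omega(\epsilon^{-2/\gamma})$, and (15) proves the claim.

Otherwise take $f=L|w|^2/2$ on $\mathbb C\cong\mathbb R^2$ and let $w_t=(2\epsilon/L)e^{\mathrm i\varphi t}$. This is the SGD trajectory when each example in batch $t$ has the constant gradient error

$$e_t=-\big(L+(e^{\mathrm i\varphi}-1)/\alpha\big)w_t,\qquad|e_t|\le3\epsilon.$$

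Summing the geometric series bounds the sum of $m$ consecutive example errors by $3\epsilon\min(m,6b/\varphi)$. Assumption 2 therefore holds, yet $|\nabla f(w_t)|=2\epsilon$ for every $t$. ∎
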